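\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\stackrel{st}{\longrightarrow}}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Rate-Optimal Kernel Estimation of Spot Volatility with Microstructure Noise and Jumps of Any Index Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
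\maketitle

\begin{abstract}
Figueroa-L\'opez and Wu proved a Central Limit Theorem for a pre-averaging kernel estimator of the spot volatility at the optimal rate $n^{-1/8}$, provided that the index of jump activity is below $3/2$. We construct an estimator with the same rate and the same limit law for every index below $2$. We require that the jump compensator be mildly regular in time, and that some unknown linear combination of its dilations have activity below $3/2$. This holds automatically when the index is below $3/2$. It also holds for an unknown number of asymmetric stable-like components with random, time-varying indices, and for semistable jumps. The noise may be serially dependent. Without noise, the same construction attains the rate $n^{-1/4}$ for every index below $2$, where the best earlier bound was $20/11$. The estimator solves one linear program and estimates no jump parameter. As an application, we obtain asymptotically exact confidence intervals at the optimal rate.
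\end{abstract}

\section{Introduction}

A standard model for the log-price of an asset is the It\^o semimartingale
\begin{equation}
dX_t=\mu_t\,dt+\sigma_t\,dW_t+dJ_t ,
\end{equation}
with a Brownian motion $W$ and a jump part $J$. We wish to estimate the spot variance $c_\tau=\sigma_\tau^2$ at a given time $\tau$ from $n$ observations on a fixed interval. When $c$ is itself an It\^o semimartingale, the optimal rate is $n^{-1/4}$ if $X$ is observed exactly, and $n^{-1/8}$ if the observations carry microstructure noise. Small jumps resemble Brownian fluctuations, so these rates become harder to reach as the index of jump activity $r$ approaches $2$.

\cite{FW} proved Central Limit Theorems (CLTs) at both rates for general two-sided kernels, allowing for leverage. They removed the noise by the pre-averaging method of \cite{JLMPV} and the jumps by truncation. Their rate-optimal CLTs require $r<4/3$ without noise and $r<3/2$ with noise.

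Later work has treated more active jumps by assuming that they are close to stable. Without noise, \cite{LLL} obtained a CLT for symmetric stable jumps of any index, at a suboptimal rate. \cite{BFZ} debiased the truncated kernel estimator and obtained the rate $n^{-1/4}$ for one tempered stable component, possibly asymmetric, of constant index below $20/11$. Their rate deteriorates beyond that value, and they leave the noisy case aside. With noise, \cite{LL} combined pre-averaging with the empirical characteristic function. They allow serially dependent Gaussian noise. Their rate is $n^{-1/8}$ up to a logarithmic factor, for stable-like jumps that are symmetric or have index at most $3/2$. To our knowledge, no spot volatility CLT at the exact rate $n^{-1/8}$ has been given for an index above $3/2$.

Some structure is needed to treat all $r<2$. \cite{JR} showed that, under an activity bound alone, no estimator is uniformly faster than $(n\log n)^{-(2-r)/2}$, even for L\'evy processes observed without noise. For the integrated variance, the bias caused by stable-like jumps was removed by \cite{JT14}. This was extended to several indices obeying an arithmetic restriction, and to noisy data, by \cite{JT16,JT18}. \cite{Mies} treated L\'evy processes with a known number of stable components.

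The objective of this paper is to extend both CLTs of \cite{FW} to all $r<2$, with no loss in rate or variance. We replace closeness to a stable law by a weaker requirement: some linear combination of dilations of the jump measure, normalized so as to leave a Brownian motion unchanged, should have activity below $3/2$. The combination may be random and is not known to the statistician. We need no symmetry, and no knowledge of the number or values of the indices, which may move in time. We also allow serial dependence in the noise.

The construction has two steps. We first compute a kernel estimator of $c_\tau$ from the local empirical characteristic function, at each point of a geometric grid of frequencies. Statistics of this kind are due to \cite{JT14} and, with pre-averaging, to \cite{Bull}, \cite{JT18} and \cite{LL}. On our grid the estimators all have the same stochastic error, to a high accuracy, and differ only through the jump bias. We then find the moving average, with weights of controlled size, that makes this sequence as flat as possible, and report its level. Two moving averages commute, so any two that flatten the sequence must give nearly the same level. The idea of fitting a filter of bounded norm and comparing it with an unknown ideal filter by commutation comes from signal denoising; see \cite{JN} and \cite{HJNO}. Here we use it to extrapolate to infinite frequency.

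We prove that the resulting estimator is asymptotically equivalent to the estimator of \cite{FW} applied to the unobserved process without jumps. As an application, we construct confidence intervals at the optimal rate that need no estimate of the volatility of volatility.

Section \ref{sec:main} contains the model, the estimator and the main theorems. Section \ref{sec:ci} gives the confidence intervals and Section \ref{sec:concl} concludes. The proofs are in two appendices.

\section{The Setting, the Estimator, and the Main Results}\label{sec:main}

On a filtered probability space $(\Omega^{(0)},\F^{(0)},(\F^{(0)}_t)_{t\ge0},\Prob^{(0)})$, let
\begin{align}
X_t&=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+(\delta\one_{\{|\delta|\le1\}})\star(\mathfrak p-\mathfrak q)_t+(\delta\one_{\{|\delta|>1\}})\star\mathfrak p_t,\label{eq:X}\\
c_t&=c_0+\int_0^t\tilde\mu_s\,ds+\int_0^t\tilde\sigma_s\,dB_s+\tilde\delta\star(\mathfrak p-\mathfrak q)_t,\qquad \sigma_t=\sqrt{c_t}.\label{eq:c}
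\end{align}
Here $W$ and $B$ are Brownian motions with $d\langle W,B\rangle_t=\rho_t\,dt$, and $\mathfrak p$ is a Poisson random measure on $\mathbb R_+\times E$ with compensator $\mathfrak q(dt,dz)=dt\,\mathfrak n(dz)$. The symbol $\star$ denotes integration against a random measure. The processes $\mu,\tilde\mu$ are progressively measurable, $\tilde\sigma,\rho$ are adapted and c\`adl\`ag, and $\delta,\tilde\delta$ are predictable. We fix $0<\tau<T$.

\begin{assumption}\label{as:X}
There are $r\in[1,2)$, stopping times $S_m\uparrow\infty$, constants $C_m$, and functions $\Gamma_m,\Lambda_m\ge0$ with $\int(\Gamma_m^r+\Lambda_m^2)\,d\mathfrak n<\infty$, such that for $t\le S_m$,
\[
|\mu_t|+|\sigma_t|+|\tilde\mu_t|+|\tilde\sigma_t|\le C_m,\qquad |\delta(t,z)|\wedge1\le\Gamma_m(z),\qquad|\tilde\delta(t,z)|\wedge1\le\Lambda_m(z).
\]
Moreover, $\tilde\sigma$ is almost surely continuous at $\tau$.
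\end{assumption}

This is the assumption of \cite{FW}. We have made explicit the continuity at $\tau$, which the variance formulas for a two-sided kernel require. Taking $r\ge1$ is no restriction, since the assumption weakens as $r$ grows.

Let $F_t$ be the image of $\mathfrak n$ under $\delta(t,\cdot)$, restricted to $[-1,1]\setminus\{0\}$. The spot characteristic exponent of the small jumps is
\[
\psi_t(u)=\int(1-e^{\ii ux}+\ii ux)\,F_t(dx).
\]

\begin{assumption}\label{as:J}
There are $r_0\in[1,r]$ and $H\in(0,1/4]$, with $H>(2r-3)/4$, for which the following hold.
\begin{enumerate}
\item[(a)] For all $m$, $0\le s\le t\le T$ and $u\ge1$,
\[
\E\big[|\psi_t(u)-\psi_s(u)|^2\one_{\{t\le S_m\}}\big]^{1/2}\le C_m\big((t-s)^Hu^r+u^{r_0}\big).
\]
\item[(b)] There are a finite random variable $\Xi$ and a random signed measure $\nu$ on $[0,\Xi]$, of total mass $1$ and total variation at most $\Xi$, such that almost surely
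\begin{equation}\label{eq:dil}
\Big|\int e^{2s}\Re\psi_t(e^{-s}u)\,\nu(ds)\Big|\le\Xi\,\big(u^{r_0}+R_tu^r\big),\qquad t\in[0,T],\ u\ge1.
\end{equation}
Here the $R_t\ge0$ are random variables with $\E[R_t\one_{\{S_m>T\}}]\le C_m|t-\tau|^{2H}$.
\end{enumerate}
\end{assumption}

Assumption \ref{as:X} implies Assumption \ref{as:J} with $r_0=r$. Indeed, $|\psi_t(u)|\le Cu^r$ locally, and we can take for $\nu$ the unit mass at $0$. Our theorems restrict $r_0$ and leave $r$ free. The inequality for $H$ holds with $H=1/4$ for every $r<2$.

The operation in \eqref{eq:dil} leaves the Brownian exponent $u^2$ unchanged. It multiplies a stable exponent $u^\alpha$ by $\int e^{(2-\alpha)s}\nu(ds)$, which can be made zero whenever $\alpha<2$. The next result gives a large supply of examples. Call a process $U$ \emph{regular} if $|U_t|\le C_m$ for $t\le S_m$ and
\[
\E\big[|U_t-U_s|^2\one_{\{t\le S_m\}}\big]\le C_m(t-s)^{2H},\qquad 0\le s\le t\le T.
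\]
For instance, an It\^o semimartingale of the same kind as $c$ is regular, and so is its left-limit process.

\begin{proposition}\label{prop:ex}
Let Assumption \ref{as:X} hold, let $1<r_0\le r$ and $\bar\alpha<r$, and let $H$ be as above. Suppose that $F_t$ is a finite sum of measures $F'_t$, each of one of the following types.
\begin{enumerate}
\item[(i)] For $t\le S_m$, $0<x<1$ and both signs,
\[
\Big|F'_t(\pm(x,1])-\sum_l a^{\pm,l}_t\,x^{-\alpha^l_t}\log^{n_l}(1/x)\Big|\le C_mx^{-r_0}.
\]
The sum is finite and may be empty, the $n_l\ge0$ are integers, the processes $a^{\pm,l}$ and $\alpha^l$ are regular, and $0\le\alpha^l\le\bar\alpha$.
\item[(ii)] $F'_t(A)=a_t\,\Pi(\{x:\chi_tx\in A\})$ for $A\subset[-1,1]\setminus\{0\}$. The processes $a\ge0$ and $\chi$ are regular, and $\Pi$ is a semistable L\'evy measure: $\Pi(e^{s_0}\,\cdot)=e^{-\alpha s_0}\Pi(\cdot)$ for some $s_0>0$ and $\alpha\in(1,\bar\alpha]$.
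\end{enumerate}
Then Assumption \ref{as:J} holds.
\end{proposition}

\begin{remark}\label{rem:models}
Type (i) with an empty sum is an arbitrary jump component of activity $r_0$. With constant indices and no logarithms, type (i) covers the stable-like components of \cite{LL} and \cite{BFZ}, for any $r_0>1$. Their finite variation components are harmless even if they share jump times with the others. Adding to $\delta$ a term $\delta'$, with $|\delta'|\wedge1$ dominated by an $\mathfrak n$-integrable function, changes $\psi_t(u)$ by $O(u)$ only. A measure of type (ii) may be purely atomic, and its tail need not be regularly varying.
\end{remark}

The kernel satisfies the conditions of \cite{FW}.

\begin{assumption}\label{as:K}
The function $K:\mathbb R\to\mathbb R$ is bounded, Lipschitz and piecewise $C^1$. It satisfies $\int K=1$, $\int(|xK(x)|+|K'(x)|)\,dx<\infty$, and $x^2K(x)\to0$ as $|x|\to\infty$.
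\end{assumption}

We write $\Delta_n=T/n$, $t_i=i\Delta_n$, $\Delta^n_iU=U_{t_i}-U_{t_{i-1}}$, $K_b(x)=K(x/b)/b$ and
\[
L(t)=\one_{\{t>0\}}\int_t^\infty K(x)\,dx-\one_{\{t\le0\}}\int_{-\infty}^tK(x)\,dx .
\]
Stable convergence in law is written $\st$. The bandwidth is $b=m_n\Delta_n$, where $m_n$ is an integer and
\begin{equation}\label{eq:bw}
m_n\Delta_n^a\to\beta'\in(0,\infty)\qquad\text{for some }a\in(0,1).
\end{equation}

The estimator has the same form with and without noise. Its inputs are a window size $k$, a time scale $h$, normalized returns $\xi_i$ and noise corrections $\zeta_i\ge0$, for $1\le i\le n-k+1$. These are specified in the two subsections below. There is one further tuning sequence, of positive integers $N=N_n$ with
\begin{equation}\label{eq:N}
N_n\to\infty,\qquad N_n/\log n\to0 .
\end{equation}
With the weights $w_i=K_b(t_{i-1}-\tau)/\sum_{j=1}^{n-k+1}K_b(t_{j-1}-\tau)$, define for $\lambda>0$
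\begin{equation}\label{eq:clambda}
\hat\varphi(\lambda)=\sum_{i=1}^{n-k+1}w_i\exp\Big(\ii\lambda\xi_i+\frac{\lambda^2}2(\zeta_i\wedge N)\Big),\qquad
\hat c(\lambda)=-\frac2{\lambda^2}\log\Big(|\hat\varphi(\lambda)|\vee\frac12\Big).
\end{equation}
Let $I=\lceil h^{-1/4}\rceil$, $M=IN$, and $\lambda_j=e^{-N-j/I}$ for $0\le j<3M$. Set
\begin{equation}\label{eq:D}
\begin{gathered}
\mathcal P=\Big\{p\in\mathbb R^{M+1}:\ \sum_{l=0}^Mp_l=1,\ \sum_{l=0}^M|p_l|\le N\Big\},\\
\mathcal D(p,v)=\frac1M\sum_{j=0}^{2M-1}\Big|\sum_{l=0}^Mp_l\,\hat c(\lambda_{j+l})-v\Big|.
\end{gathered}
\end{equation}
Our estimator $\tilde c_\tau$ is given by
\begin{equation}\label{eq:est}
(\tilde p,\tilde c_\tau)\in\operatorname*{arg\,min}_{(p,v)\in\mathcal P\times\mathbb R}\mathcal D(p,v).
\end{equation}
This is a linear program with $O(M)$ variables. If it has several solutions, we take the smallest value of $v$. The estimator does not depend on $r$, $r_0$, $H$ or $\nu$.

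\subsection{Observations without noise}

Suppose that we observe $X_{t_0},\dots,X_{t_n}$. We take
\[
k=1,\qquad h=\Delta_n,\qquad \xi_i=\Delta_i^nX/\sqrt h,\qquad\zeta_i=0 .
\]
On an extension of the probability space, let $Z^{(0)}_\tau$ and $Z'_\tau$ be conditionally independent centered Gaussian variables, with conditional variances $2c_\tau^2\int K^2$ and $\tilde\sigma_\tau^2\int L^2$.

\begin{theorem}\label{thm:1}
Let Assumptions \ref{as:X}--\ref{as:K}, \eqref{eq:bw} and \eqref{eq:N} hold, with
\[
r_0<2-\min(a,1-a).
\]
Put $\beta=\lim m_n\Delta_n^{1/2}\in[0,\infty]$. Then
\begin{equation}\label{eq:clt1}
\begin{aligned}
&\text{\rm(i)}&& m_n^{1/2}(\tilde c_\tau-c_\tau)\st Z_\tau^{(0)}+\beta Z'_\tau&&\text{if }\beta<\infty,\\
&\text{\rm(ii)}&&(m_n\Delta_n)^{-1/2}(\tilde c_\tau-c_\tau)\st Z'_\tau&&\text{if }\beta=\infty.
\end{aligned}
\end{equation}
In particular, if $r_0<3/2$, the choice $a=1/2$ gives the rate $\Delta_n^{1/4}$ for every $r<2$.
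\end{theorem}

\begin{remark}
By Remark \ref{rem:models}, the theorem extends the rate-optimal range for the jumps considered by \cite{BFZ} from indices below $20/11$ to all indices below $2$. The threshold $3/2$ for the unstructured part is the value at which the lower bound of \cite{JR} crosses $n^{-1/4}$.
\end{remark}

\subsection{Observations with microstructure noise}

Suppose now that we observe $Y_{t_i}=X_{t_i}+\epsilon^n_i$ for $0\le i\le n$, where the noise is defined on an extension of the original space.

\begin{assumption}\label{as:noise}
We have $\epsilon_i^n=e_{t_i}+\varsigma_i^n$, with the following properties.
\begin{enumerate}
\item[(a)] Given $\F^{(0)}$, the variables $(e_t)_{t\ge0}$ are independent and centered, and the conditional law of $e_t$ is $\F_t^{(0)}$-measurable. For every $p>0$, the process $\E(|e_t|^p\mid\F^{(0)})$ is locally bounded. The process $\gamma_t=\E(e_t^2\mid\F^{(0)})$ is c\`adl\`ag and almost surely continuous at $\tau$.
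\item[(b)] For every real sequence $(a_i)_{i\in\mathbb Z}$ that vanishes outside $\{0,\dots,n\}$,
\[
\E\Big[\Big(\sum_ia_i\varsigma_i^n\Big)^2\one_{\{S_m>T\}}\Big]\le C_m\sum_i\big((a_i-a_{i-1})^2+\Delta_na_i^2\big).
\]
\end{enumerate}
\end{assumption}

\begin{remark}
The case $\varsigma^n=0$ is the noise model of \cite{FW}. For a serially dependent example, let $\epsilon_i^n=v_{t_i}\sum_{l\ge0}\vartheta_l\,\omega_{t_{i-l}}$ with $\sum_l l|\vartheta_l|<\infty$. Here the $\omega_t$ are i.i.d., centered and independent of $\F^{(0)}$, with all moments finite, and $v$ is an It\^o semimartingale of the same kind as $c$. We use the Beveridge--Nelson decomposition \citep{PS}:
\[
e_t=\Big(\sum_l\vartheta_l\Big)v_t\,\omega_t,\qquad\varsigma_i^n=v_{t_i}(\tilde\omega_{i-1}-\tilde\omega_i),\qquad\tilde\omega_i=\sum_{l\ge0}\Big(\sum_{j>l}\vartheta_j\Big)\omega_{t_{i-l}}.
\]
The sequence $\tilde\omega$ has summable covariances, so (b) follows by summation by parts. In this example $\gamma_t$ is the local long-run variance of the noise.
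\end{remark}

For the pre-averaging step, let $g$ be continuous and piecewise $C^1$ on $[0,1]$, with $g'$ piecewise Lipschitz, $g(0)=g(1)=0$ and $\int_0^1g^2=1$. Choose $\theta>0$ and integers $k=k_n=\theta^{-1}\Delta_n^{-1/2}+o(\Delta_n^{-1/4})$. Put $g_j=g(j/k)$ and $d_j=g_j-g_{j-1}$, and for a process $U$ let
\[
\overline U_i=\sum_{j=1}^{k}g_j\,\Delta^n_{i+j-1}U=-\sum_{j=1}^kd_j\,U_{t_{i+j-2}} .
\]
We take $h=\Delta_n\sum_{j=1}^kg_j^2$ and, with $\ell=\lceil h^{-1/3}\rceil$,
\begin{equation}\label{eq:zeta}
\xi_i=\frac{\overline Y_i}{\sqrt h},\qquad
\zeta_i=\frac1h\sum_{j=1}^{k-\ell}d_j^2\Big(\sqrt{\frac2\ell}\,\sum_{l=0}^\ell\sin\Big(\frac{2\pi l}\ell\Big)Y_{t_{i+j+l-2}}\Big)^2 .
\end{equation}
The statistic $\zeta_i$ estimates the variance that the noise contributes to $\xi_i$.

Let $\phi_1(s)=\int_s^1g'(u)g'(u-s)\,du$, $\phi_2(s)=\int_s^1g(u)g(u-s)\,du$ and $\Phi_{ij}=\int_0^1\phi_i\phi_j$. Let $Z_\tau$ and $Z'_\tau$ be conditionally independent centered Gaussian variables, with conditional variances
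\[
4\big(\Phi_{22}c_\tau^2/\theta+2\Phi_{12}c_\tau\gamma_\tau\theta+\Phi_{11}\gamma_\tau^2\theta^3\big)\int K^2\qquad\text{and}\qquad\tilde\sigma_\tau^2\int L^2 .
\]
The following is our main result.

\begin{theorem}\label{thm:2}
Let Assumptions \ref{as:X}--\ref{as:noise}, \eqref{eq:bw} and \eqref{eq:N} hold, with $a\in(1/2,1)$ and
\begin{equation}\label{eq:r0}
r_0<2-\min(2a-1,\,2-2a).
\end{equation}
Put $\beta=\lim m_n\Delta_n^{3/4}\in[0,\infty]$. Then
\begin{equation}\label{eq:clt2}
\begin{aligned}
&\text{\rm(i)}&& m_n^{1/2}\Delta_n^{1/4}(\tilde c_\tau-c_\tau)\st Z_\tau+\beta Z'_\tau&&\text{if }\beta<\infty,\\
&\text{\rm(ii)}&&(m_n\Delta_n)^{-1/2}(\tilde c_\tau-c_\tau)\st Z'_\tau&&\text{if }\beta=\infty.
\end{aligned}
\end{equation}
In particular, if $r_0<3/2$, the choice $a=3/4$ gives the rate $\Delta_n^{1/8}$ for every $r<2$.
\end{theorem}

\begin{remark}
With $r_0=r$, Assumption \ref{as:J} is automatic, and \eqref{eq:r0} is the weaker of the two conditions on $r$ in Theorem 2.2 of \cite{FW}. Thus $\tilde c_\tau$ has their limit law for every pair $(a,r)$ that they cover, with no extra hypothesis on the jumps. Compared with \cite{LL}, Theorem \ref{thm:2} removes the logarithmic loss in the rate and the symmetry of the jumps. It also admits non-Gaussian noise and kernels of unbounded support.
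\end{remark}

\begin{remark}
The limit laws do not involve the jumps. The optimal choices of $\theta$, $\beta$ and $K$ found in Section 3 of \cite{FW} therefore remain optimal for $\tilde c_\tau$. In particular, the best kernel is still $\frac12e^{-|x|}$.
\end{remark}

\section{An Application: Confidence Intervals at the Optimal Rate}\label{sec:ci}

At the optimal bandwidth, the asymptotic variance involves $\tilde\sigma_\tau$, which is hard to estimate when the jumps are very active; see \cite{YiLiu} for its integrated version. We avoid it by perturbing the kernel in directions that are orthogonal for both parts of the variance at once. This is analogous to long-run variance estimation with a fixed number of orthonormal functions \citep{Muller}.

Let $K(x)=\frac12e^{-|x|}$. Choose a smooth function $f$, supported in an interval $[0,x_0]$, such that
\begin{equation}\label{eq:f}
\int(f'')^2=\int f^2,\qquad\int\big(f^2+(f')^2\big)=\frac14 .
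\end{equation}
For example, start from any nonzero smooth $f_0$ supported in $[0,1]$, put $x_0^4=\int(f_0'')^2/\int f_0^2$, and take a suitable multiple of $f_0(\cdot/x_0)$. Fix an integer $d\ge1$. For $1\le l\le d$, let $f_l=f(\cdot-(l-1)x_0)$ and $G_l=f_l'-f_l''$. Showing the kernel in brackets, define
\[
s_n^2=\frac1d\sum_{l=1}^d\big(\tilde c_\tau[K+G_l]-\tilde c_\tau[K]\big)^2 .
\]

\begin{corollary}\label{cor}
Assume the conditions of Theorem \ref{thm:1} with $a=1/2$, or those of Theorem \ref{thm:2} with $a=3/4$. If $c_\tau>0$ almost surely, then $(\tilde c_\tau[K]-c_\tau)/s_n$ converges in law to Student's distribution with $d$ degrees of freedom.
\end{corollary}

If $t_{d,1-\alpha/2}$ is the Student quantile, the interval $\tilde c_\tau[K]\pm t_{d,1-\alpha/2}\,s_n$ thus has asymptotic coverage $1-\alpha$. Its length is of order $n^{-1/4}$ without noise and $n^{-1/8}$ with noise, for every $r<2$.

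\section{Conclusions}\label{sec:concl}

Under a dilation condition on the jump compensator, jumps of any index below $2$ have no first-order cost for kernel estimation of the spot volatility, with or without noise. One estimator achieves this without knowing which dilation relation the jumps satisfy.

The results are pointwise in the model, and we claim no uniformity as an index approaches $2$. Proposition \ref{prop:ex} does not cover a continuum of indices above $3/2$, or non-integer powers of the logarithm. We have not studied the finite-sample behavior of the estimator or the practical choice of $N$.

\appendix

\section{Proof of Theorems \ref{thm:1} and \ref{thm:2}}

We prove the two theorems together. In the case without noise we set $g_1=1$ and $e=\varsigma=0$, and every term containing $d_j$ is absent. In both cases $h\asymp k\Delta_n$ and $b\asymp h^q$ with $q\in(0,1)$. Here $q=1-a$ without noise and $q=2-2a$ with noise. Put
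\[
\bar q=q\wedge(1-q),\qquad \varrho_n=(h/b+b)^{1/2}\asymp h^{\bar q/2}.
\]
All the normalizing factors in \eqref{eq:clt1} and \eqref{eq:clt2} are of order $1/\varrho_n$. In both theorems the condition on $r_0$ reads $r_0<2-\bar q$.

\subsection{Reduction to the continuous case}

Let $Y^*_t=\int_0^t\sigma_s\,dW_s+e_t$, and consider the infeasible estimator
\[
\hat c^*_\tau=\frac{\Delta_n}h\sum_{i=1}^{n-k+1}K_b(t_{i-1}-\tau)\Big(\Big(\sum_{j=1}^kg_j\Delta^n_{i+j-1}Y^*\Big)^2-\frac12\sum_{j=1}^kd_j^2\big(\Delta^n_{i+j-1}Y^*\big)^2\Big).
\]
This is the untruncated estimator of \cite{FW}, applied to a continuous price. We use their result for that case.

\begin{theorem}[{\citealp[Theorems 2.1(a) and 2.2(1)]{FW}}]\label{thm:FW}
Let Assumptions \ref{as:X} and \ref{as:K} and \eqref{eq:bw} hold. Without noise, \eqref{eq:clt1} holds with $\hat c^*_\tau$ in place of $\tilde c_\tau$. With noise, if Assumption \ref{as:noise}(a) holds and $a>1/2$, then \eqref{eq:clt2} holds with $\hat c^*_\tau$ in place of $\tilde c_\tau$.
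\end{theorem}

Since $Ne^{-N}\to0$, both of our theorems follow from the next statement.

\begin{proposition}\label{prop:eq}
Under the conditions of Theorem \ref{thm:1} or of Theorem \ref{thm:2},
\[
\tilde c_\tau-\hat c^*_\tau=O_P(Ne^{-N}\varrho_n).
\]
\end{proposition}

The rest of this appendix proves Proposition \ref{prop:eq}. Throughout, $n$ is large, and $C$ is a constant that does not depend on $n$, $i$ or $\lambda$.

\subsection{Notation and preliminary estimates}

\paragraph{Localization.} Decreasing the stopping times $S_m$ preserves all the assumptions. We may therefore suppose that $\E(e_t^6\mid\F^{(0)})\le C_m$ for $t\le S_m$. Fix $m$, and put $S=S_m$ and $\Omega_0=\{S>T\}$. It suffices to prove the proposition on $\Omega_0$.

We multiply $\mu_t$, $\delta(t,\cdot)$ and $e_t$ by $\one_{\{t\le S\}}$, multiply $\varsigma^n$ by $\one_{\Omega_0}$, and replace $c_t$ by $c_{t\wedge S}$. This changes nothing on $\Omega_0$. Now $\mu$, $c$ and $\E(e_t^6\mid\F^{(0)})$ are bounded. Since $c$ is bounded, $\tilde\delta$ is bounded $\Prob\otimes\mathfrak q$-almost everywhere on $[0,S]\times E$. Hence
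\begin{equation}\label{eq:basic}
\E|c_t-c_s|^2\le C|t-s|,\qquad|\psi_t(u)|+|u\,\psi_t'(u)|\le C|u|^r\quad(u\in\mathbb R).
\end{equation}
The second bound uses $|1-e^{\ii y}+\ii y|\le2|y|^r$ and $|1-e^{\ii y}|\le2|y|^{r-1}$. We have $|u|^r\le|u|^{r_0}$ for $|u|\le1$, and $\psi_t(-u)=\overline{\psi_t(u)}$. So the bounds of Assumption \ref{as:J} extend to all real $u$, with $|u|$ on the right. In \eqref{eq:dil} this holds on $\Omega_0$, with the factor $\Xi$ replaced by another finite variable $\Xi'$.

\paragraph{Weights.} A Riemann sum of $K$ with mesh $1/m_n$ has error at most $m_n^{-1}\int|K'|$. Also $|K(x)|\le C/(1+x^2)$. It follows that
\begin{equation}\label{eq:w}
\begin{gathered}
\Delta_n\sum_iK_b(t_{i-1}-\tau)=1+O(m_n^{-1}+b)=1+O(\varrho_n^2),\\
k\max_i|w_i|\le C\,h/b,\qquad\sum_i|w_i|\,|t_{i-1}-\tau|^p\le C_p\,b^p\quad(0\le p<1).
\end{gathered}
\end{equation}
With noise we have $k\asymp1/h$ and $\Delta_n\asymp h^2$. Set $d_j=0$ for $j\notin\{1,\dots,k\}$. Since $g'$ has bounded variation,
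\begin{equation}\label{eq:d}
\max_j|d_j|+\sum_{j\in\mathbb Z}|d_{j+1}-d_j|\le C/k .
\end{equation}

\paragraph{Small terms.} Define
\[
\varkappa_n=h^{1/3}+h/b+b^{3/4}+h^{1-r_0/2}+h^{1-r/2}\big(h^H+b^{2H}\big).
\]
Each term is of the order of a power of $h$ with exponent strictly larger than $\bar q/2$. For the first three terms this is clear, and for the fourth it is the condition on $r_0$. For the last two, use $\bar q\le1/2$ and
\[
1-\frac r2+H>\frac14,\qquad 1-\frac r2+2qH\ge2\bar q\Big(1-\frac r2+H\Big)>\frac{\bar q}2 .
\]
From now on $\lambda\in[e^{-4N},e^{-N}]$. By \eqref{eq:N}, any fixed positive power of $h$ is eventually smaller than any fixed power of $e^{-N}$. Therefore, uniformly in $\lambda$,
\begin{equation}\label{eq:small}
\varkappa_n\le e^{-12N}\varrho_n\le\lambda^3\varrho_n,\qquad h^{1-r/2}\le\lambda^6,\qquad\varrho_n\le\lambda .
\end{equation}

\paragraph{Decomposition of the returns.} Let $g^{(i)}(s)=\sum_{j=1}^kg_j\one_{(t_{i+j-2},\,t_{i+j-1}]}(s)$. This function is bounded, its support has length at most $Ch$, and $\int(g^{(i)})^2=h$. Put
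\begin{gather*}
x_i=\frac1{\sqrt h}\int g^{(i)}(s)\sigma_s\,dW_s,\qquad
y_i=\frac1{\sqrt h}\big(g^{(i)}\delta\one_{\{|\delta|\le1\}}\big)\star(\mathfrak p-\mathfrak q)_T,\\
z_i=-\frac1{\sqrt h}\sum_{j=1}^kd_je_{t_{i+j-2}},\qquad
\eta_i=\E(z_i^2\mid\F^{(0)})=\frac1h\sum_{j=1}^kd_j^2\gamma_{t_{i+j-2}} .
\end{gather*}
Then $\eta_i\le C$, and the Burkholder--Davis--Gundy inequality gives $\E(x_i+z_i)^6\le C$. We write $\E_i$ for conditional expectation given $\F^{(0)}_{t_{i-1}}$, and set
\[
c^\circ=\sum_iw_i\big((x_i+z_i)^2-\eta_i\big).
\]

\begin{lemma}\label{lem:win}
For each $i$, let $V_i$ be a square-integrable complex variable, measurable with respect to $\F^{(0)}_{t_{i+k-1}}\vee\sigma(e_{t_{i-1}},\dots,e_{t_{i+k-2}})$. Then
\[
\Big\|\sum_iw_i(V_i-\E_iV_i)\Big\|_2\le C\varrho_n\max_i\|V_i\|_2 .
\]
\end{lemma}

\begin{proof}
Let $V_i'=V_i-\E_iV_i$ and $j\ge i+k$. Given $\F^{(0)}$, the variables $V'_i$ and $V'_j$ are independent. By Assumption \ref{as:noise}(a), $\E(V_i'\mid\F^{(0)})$ is $\F^{(0)}_{t_{j-1}}$-measurable. Since $\E_jV_j'=0$, the variables $V'_i$ and $V'_j$ are orthogonal. Finally, $\sum_{|i-j|<k}|w_iw_j|\le Ch/b$ by \eqref{eq:w}.
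\end{proof}

\begin{lemma}\label{lem:noise}
Consider the case with noise. Let $1\le\ell'<k$ and $k-\ell'\le k'\le k$. Let $a_0,\dots,a_{\ell'}$ be real numbers with $\sum a_l=0$ and $\sum a_l^2=1$. If a process $X'$ satisfies $\E|X'_t-X'_s|^2\le C|t-s|$, then
\[
\E\Big|\frac1h\sum_{j=1}^{k'}d_j^2\Big(\sum_{l=0}^{\ell'}a_l(X'+e)_{t_{i+j+l-2}}\Big)^2-\eta_i\Big|\le C\sqrt{\ell'h}.
\]
\end{lemma}

\begin{proof}
The coefficients $d_j^2/h$ are at most $C/k$, and $\ell'h\le C$. In the inner sum, the part due to $e$ is bounded in $L^4$. Since $\sum a_l=0$, the part due to $X'$ has $L^2$ norm at most $C\ell'\sqrt{\Delta_n}\le C\ell'h$. So dropping $X'$ costs at most $C\ell'h$ in $L^1$.

After this, terms whose indices $j$ differ by more than $\ell'$ are independent given $\F^{(0)}$. The expected conditional variance of the sum is thus at most $C\ell'/k\le C\ell'h$. Its conditional mean is $h^{-1}\sum_la_l^2\sum_{j\le k'}d_j^2\gamma_{t_{i+j+l-2}}$. By \eqref{eq:d}, this differs from $\eta_i$ by at most
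\[
\frac{C\ell'}h\Big(\max_jd_j^2+\sum_{j\in\mathbb Z}|d_{j+1}^2-d_j^2|\Big)\le\frac{C\ell'}{hk^2}\le C\ell'h.\qedhere
\]
\end{proof}

Apply Lemma \ref{lem:noise} with $\ell'=1$, $k'=k$, $(a_0,a_1)=(-1,1)/\sqrt2$ and $X'=\int\sigma\,dW$. Together with \eqref{eq:w} and $\sqrt h\le\varrho_n^2$, this gives
\begin{equation}\label{eq:star}
\hat c^*_\tau=\big(1+O(\varrho_n^2)\big)\big(c^\circ+O_P(\sqrt h)\big)=c^\circ+O_P(\varrho_n^2).
\end{equation}
Without noise, \eqref{eq:star} follows from \eqref{eq:w} alone.

\subsection{Expansion at a single frequency}

The jump bias at frequency $\lambda$ is
\begin{equation}\label{eq:B}
\mathcal B(\lambda)=\frac{2\Delta_n}{\lambda^2}\sum_iw_i\sum_{j=1}^k\Re\psi_{t_{i-1}}\big(\lambda g_j/\sqrt h\big).
\end{equation}
The next lemma shows that, apart from this bias, every $\hat c(\lambda)$ is much closer to $c^\circ$ than the rate $\varrho_n$. Its proof does not use Assumption \ref{as:J}(b).

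\begin{lemma}\label{lem:exp}
For all $\lambda\in[e^{-4N},e^{-N}]$,
\[
\E\big[\,|\hat c(\lambda)-c^\circ-\mathcal B(\lambda)|\,\one_{\Omega_0}\big]\le C\lambda\varrho_n .
\]
\end{lemma}

\begin{proof}
Let $Q_i=\exp\big(\ii\lambda(x_i+y_i+z_i)+\lambda^2\eta_i/2\big)$.

\medskip\noindent\emph{Step 1: large jumps, drift and noise correction.} We claim that
\begin{equation}\label{eq:s1}
\E\Big|\hat\varphi(\lambda)-\sum_iw_iQ_i\Big|\le C(h/b+h^{1/3})\le C\varkappa_n .
\end{equation}
Since $\lambda^2N\le1$, the exponential in \eqref{eq:clambda} is bounded and Lipschitz in $(\xi_i,\zeta_i)$, uniformly in $n$. The number of jumps of size larger than $1$ has finite mean, and each of them affects at most $k$ terms. By \eqref{eq:w}, deleting them from $X$ costs at most $Ch/b$ in $L^1$. The remaining process $X'$ satisfies $\E|X'_t-X'_s|^2\le C|t-s|$.

After this deletion, $\xi_i-x_i-y_i-z_i$ consists of a drift term, bounded by $C\sqrt h$, and of $-h^{-1/2}\sum_jd_j\varsigma^n_{i+j-2}$. By Assumption \ref{as:noise}(b) and \eqref{eq:d}, the latter has $L^2$ norm at most $C/(k\sqrt h)\le C\sqrt h$.

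Next, the numbers $a_l=\sqrt{2/\ell}\,\sin(2\pi l/\ell)$, $0\le l\le\ell$, satisfy $\sum a_l=0$, $\sum a_l^2=1$, $a_0=a_\ell=0$ and $\sum(a_l-a_{l-1})^2\le C\ell^{-2}$. By Assumption \ref{as:noise}(b), dropping $\varsigma^n$ from \eqref{eq:zeta} costs at most $C/\ell$ in $L^1$. Lemma \ref{lem:noise} then gives
\[
\E|\zeta_i-\eta_i|\le C\big(\ell^{-1}+\sqrt{\ell h}\big)\le Ch^{1/3}.
\]
As $\eta_i\le N$ for large $n$, this proves \eqref{eq:s1}.

\medskip\noindent\emph{Step 2: conditional means.} Define
\begin{align*}
\Psi_i&=\int\psi_s\big(\lambda g^{(i)}(s)/\sqrt h\big)\,ds,&A_i&=\frac{\lambda^2}{2h}\int g^{(i)}(s)^2c_s\,ds+\Psi_i,\\
\Psi^0_i&=\Delta_n\sum_{j=1}^k\psi_{t_{i-1}}\big(\lambda g_j/\sqrt h\big),&A^0_i&=\frac{\lambda^2}2c_{t_{i-1}}+\Psi^0_i .
\end{align*}
By \eqref{eq:basic} and \eqref{eq:small},
\begin{equation}\label{eq:A}
|\Psi_i|+|\Psi^0_i|\le Ch^{1-r/2}\le C\lambda^6,\qquad|A_i|+|A_i^0|\le C\lambda^2 .
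\end{equation}
By It\^o's formula, $e^{\ii\lambda(x_i+y_i)+A_i}$ and $e^{\ii\lambda y_i+\Psi_i}$ are the terminal values of local martingales that equal $1$ at time $t_{i-1}$. These local martingales are bounded, so
\begin{equation}\label{eq:mart}
\E_i\,e^{\ii\lambda(x_i+y_i)+A_i}=1,\qquad\E_i\,e^{\ii\lambda y_i+\Psi_i}=1 .
\end{equation}
The variable $A_i^0$ is $\F^{(0)}_{t_{i-1}}$-measurable. The first identity therefore gives
\[
\big|\E_i\,e^{\ii\lambda(x_i+y_i)}-e^{-A_i^0}\big|\le C\,\E_i|A_i-A_i^0| .
\]
For the noise, compare the conditional characteristic function of $z_i$ with the Gaussian one, factor by factor. This yields
\[
\big|\E(e^{\ii\lambda z_i}\mid\F^{(0)})-e^{-\lambda^2\eta_i/2}\big|\le Ch^{-3/2}\sum_j|d_j|^3\le C\sqrt h .
\]
By \eqref{eq:basic} and Assumption \ref{as:J}(a),
\[
\E|A_i-A_i^0|\le C\big(\sqrt h+h^{1-r/2+H}+h^{1-r_0/2}+\Prob(t_{i-1}\le S<t_{i+k-1})\big).
\]
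The last term accounts for the localization. At most $k$ of these events occur at once, so by \eqref{eq:w} their probabilities, weighted by $|w_i|$, sum to at most $Ch/b$. With $D_i=Q_i-e^{-A_i^0}$, we conclude that
\begin{equation}\label{eq:s2}
\sum_i|w_i|\,\E|\E_iD_i|\le C\varkappa_n .
\end{equation}

\medskip\noindent\emph{Step 3: fluctuations.} By the second identity in \eqref{eq:mart} and by \eqref{eq:A},
\[
\E|e^{\ii\lambda y_i}-1|^2=2\Re\E\big[e^{\ii\lambda y_i}(e^{\Psi_i}-1)\big]\le C\lambda^6 .
\]
So omitting $y_i$ from $Q_i$ costs at most $C\lambda^3$ in $L^2$. Put
\[
V_i=\Re D_i+\frac{\lambda^2}2\big((x_i+z_i)^2-\eta_i-c_{t_{i-1}}\big).
\]
Taylor's formula and \eqref{eq:A} give
\begin{align*}
\Re e^{\ii\lambda(x_i+z_i)+\lambda^2\eta_i/2}&=1-\frac{\lambda^2}2\big((x_i+z_i)^2-\eta_i\big)+O\big(\lambda^3(1+|x_i+z_i|^3)\big),\\
e^{-A_i^0}&=1-\frac{\lambda^2}2c_{t_{i-1}}+O(\lambda^4).
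\end{align*}
Hence $\|V_i\|_2\le C\lambda^3$. A first-order expansion gives $\|D_i\|_2\le C\lambda$. Moreover,
\[
\E_i\big[(x_i+z_i)^2-\eta_i\big]=\frac1h\int g^{(i)}(s)^2\,\E_ic_s\,ds,
\]
which is within $C\sqrt h$ of $c_{t_{i-1}}$ in $L^1$. Thus \eqref{eq:s2} also holds for $V_i$.

Let $U=\sum_iw_iD_i$, and note that $\sum_iw_i\E_iD_i$ is bounded. Lemma \ref{lem:win}, \eqref{eq:s2} and \eqref{eq:small} now give
\begin{equation}\label{eq:s3}
\E|U|\le C\lambda\varrho_n,\qquad\E|U|^2\le C(\lambda^2\varrho_n^2+\varkappa_n)\le C\lambda^3\varrho_n,\qquad\E\Big|\sum_iw_iV_i\Big|\le C\lambda^3\varrho_n .
\end{equation}

\medskip\noindent\emph{Step 4: the logarithm.} Let $\bar A=\sum_iw_iA_i^0$, so that $|\bar A|\le C\lambda^2$. Since $\sum_iw_i=1$, the linear term cancels in a Taylor expansion around $\bar A$. Hence
\[
\Big|\sum_iw_ie^{-A_i^0}-e^{-\bar A}\Big|\le C\sum_i|w_i|\,|A_i^0-\bar A|^2\le C\sum_{i,j}|w_iw_j|\,|A_i^0-A_j^0|^2 .
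\]
By \eqref{eq:basic} and Assumption \ref{as:J}(a),
\[
\E\big[|A_i^0-A_j^0|^2\one_{\Omega_0}\big]\le C\big(|t_i-t_j|^{3/4}+h^{2-r}|t_i-t_j|^{2H}+h^{2-r_0}\big).
\]
We sum these bounds using \eqref{eq:w}, and recall \eqref{eq:s1}. The result is
\begin{equation}\label{eq:s4}
\E\big[|\hat\varphi(\lambda)-e^{-\bar A}-U|\,\one_{\Omega_0}\big]\le C\varkappa_n\le C\lambda^3\varrho_n .
\end{equation}

The function $\mathcal L(z)=\log(|z|\vee\frac12)$ is Lipschitz on $\mathbb C$. For $|z_0|\ge3/4$ and every $z\in\mathbb C$,
\[
\big|\mathcal L(z_0+z)-\log|z_0|-\Re(z/z_0)\big|\le C|z|^2 .
\]
This follows from Taylor's formula if $|z|\le1/4$, and from the Lipschitz property otherwise. Taking $z_0=e^{-\bar A}$ gives
\[
\mathcal L(e^{-\bar A}+U)=-\Re\bar A+\Re U+O(\lambda^2|U|+|U|^2).
\]
By the definitions of $\mathcal B$, $V_i$ and $c^\circ$,
\[
-\Re\bar A+\Re U=-\frac{\lambda^2}2\big(c^\circ+\mathcal B(\lambda)\big)+\sum_iw_iV_i .
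\]
In view of \eqref{eq:s3} and \eqref{eq:s4}, the variable $\mathcal L(\hat\varphi(\lambda))+\frac{\lambda^2}2(c^\circ+\mathcal B(\lambda))$ has norm at most $C\lambda^3\varrho_n$ in $L^1(\Omega_0)$. Multiplying by $2/\lambda^2$ proves the lemma.
\end{proof}

\subsection{Elimination of the jump bias}

The first lemma is deterministic. It is the commutation argument described in the introduction.

\begin{lemma}\label{lem:comm}
For all $p,p'\in\mathcal P$ and $v,v'\in\mathbb R$,
\[
|v-v'|\le N\big(\mathcal D(p,v)+\mathcal D(p',v')\big).
\]
\end{lemma}

\begin{proof}
For $0\le j<2M$, let $u_j=\sum_lp_l\,\hat c(\lambda_{j+l})-v$, and define $u'_j$ in the same way from $(p',v')$. For $0\le j<M$ we have
\[
v-v'=\sum_{l=0}^Mp_l\,u'_{j+l}-\sum_{l=0}^Mp'_l\,u_{j+l},
\]
because the double sums cancel and both sets of weights add up to $1$. Now take absolute values and average over $0\le j<M$.
\end{proof}

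On the event $\{\Xi\le N\}$, define $p^\circ\in\mathcal P$ by $p^\circ_l=\nu\big([l/I,(l+1)/I)\big)$ for $0\le l\le M$.

\begin{lemma}\label{lem:or}
On $\Omega_0\cap\{\Xi\le N\}$ we have $\mathcal D(p^\circ,c^\circ)=O_P(e^{-N}\varrho_n)$.
\end{lemma}

\begin{proof}
Let $0\le j<2M$. Then $\lambda_je^{-s}\in[e^{-4N},e^{-N}]$ for all $s\in[0,N]$. On this interval, \eqref{eq:basic} and \eqref{eq:B} give $|\lambda\mathcal B'(\lambda)|\le Ce^{8N}h^{1-r/2}$. Since $1/I\le h^{1/4}\le h^H$, it follows that
\[
\Big|\sum_lp^\circ_l\,\mathcal B(\lambda_{j+l})-\int\mathcal B(\lambda_je^{-s})\,\nu(ds)\Big|\le C\,\Xi\,e^{8N}h^{1-r/2+H}.
\]
Next, apply \eqref{eq:dil} to each term of \eqref{eq:B}. The factor $\lambda^{-2}$ in \eqref{eq:B} supplies the factor $e^{2s}$, and we get
\[
\Big|\int\mathcal B(\lambda_je^{-s})\,\nu(ds)\Big|\le C\,\Xi'e^{8N}\Big(h^{1-r_0/2}+h^{1-r/2}\sum_i|w_i|R_{t_{i-1}}\Big).
\]
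By \eqref{eq:w}, $\E[\sum_i|w_i|R_{t_{i-1}}\one_{\Omega_0}]\le Cb^{2H}$. Neither of the two bounds depends on $j$. So, by \eqref{eq:small},
\[
\max_{0\le j<2M}\Big|\sum_lp_l^\circ\,\mathcal B(\lambda_{j+l})\Big|=O_P(e^{8N}\varkappa_n)=O_P(e^{-4N}\varrho_n).
\]
Finally,
\[
\mathcal D(p^\circ,c^\circ)\le2\max_{0\le j<2M}\Big|\sum_lp_l^\circ\,\mathcal B(\lambda_{j+l})\Big|+\frac\Xi M\sum_{j=0}^{3M-1}\big|\hat c(\lambda_j)-c^\circ-\mathcal B(\lambda_j)\big| .
\]
The last term is $O_P(e^{-N}\varrho_n)$ on $\Omega_0$, by Lemma \ref{lem:exp} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eq}]
We have $\Prob(\Xi\le N)\to1$. On this event, Lemma \ref{lem:comm} and the definition \eqref{eq:est} give
\[
|\tilde c_\tau-c^\circ|\le N\big(\mathcal D(\tilde p,\tilde c_\tau)+\mathcal D(p^\circ,c^\circ)\big)\le2N\,\mathcal D(p^\circ,c^\circ).
\]
By Lemma \ref{lem:or}, the right side is $O_P(Ne^{-N}\varrho_n)$ on $\Omega_0$. We conclude by \eqref{eq:star}, since $\varrho_n\le e^{-N}$.
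\end{proof}

\section{Proof of Proposition \ref{prop:ex} and Corollary \ref{cor}}

\subsection{Proof of Proposition \ref{prop:ex}}

It is enough to treat a single component. Part (a) of Assumption \ref{as:J} is preserved by sums. For part (b), the exponent of each component is locally $O(u^r)$, so its bound \eqref{eq:dil} extends to all $u>0$. That bound is then preserved, with a larger $\Xi$, when $\nu$ is convolved with any compactly supported finite signed measure on $[0,\infty)$. The convolution of the measures $\nu$ of the components therefore works for their sum, with the variables $R_t$ added.

For $\alpha<2$ and $s_0>0$, let $\mathsf d_s$ denote the unit mass at $s$, and put
\[
\nu_{\alpha,s_0}=\frac{e^{(2-\alpha)s_0}\,\mathsf d_0-\mathsf d_{s_0}}{e^{(2-\alpha)s_0}-1}.
\]
This measure has mass $1$, and $\int e^{(2-\alpha)s}\nu_{\alpha,s_0}(ds)=0$. Below, $t\le S_m$ and constants may depend on $m$. To obtain $\Xi$, we use on each path the first $m$ with $S_m>T$.

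\paragraph{Type (i).} Let $\bar F^\pm_t(x)=F'_t(\pm(x,1])$, which vanishes for $x\ge1$. Let $\kappa_u(x)=\ii u(1-e^{\ii ux})$. By Fubini's theorem,
\[
\psi_t(u)=\int_0^1\kappa_u(x)\bar F_t^+(x)\,dx+\int_0^1\overline{\kappa_u(x)}\,\bar F_t^-(x)\,dx .
\]
Since $|\kappa_u(x)|\le u(ux\wedge2)$,
\begin{equation}\label{eq:kappa}
\int_0^1|\kappa_u(x)|\,x^{-p}\,dx\le C_p\,u^p,\qquad 1<p<2,\ u>0 .
\end{equation}
For bounded $a$ and $0\le\alpha\le\bar\alpha$, the map $(a,\alpha)\mapsto ax^{-\alpha}\log^{n_l}(1/x)$ is Lipschitz with constant $Cx^{-r}$. Part (a) now follows from the regularity of $a^{\pm,l}$ and $\alpha^l$, by \eqref{eq:kappa} with $p=r$ and $p=r_0$.

For part (b), let $\nu$ be the convolution over $l$ of $n_l+2$ copies of $\nu_{\alpha^l_\tau,1}$. If the sum in (i) is empty, let $\nu=\mathsf d_0$. This measure has bounded total variation and is supported in a fixed interval $[0,s_1]$. The function $\hat\nu(\alpha)=\int e^{(2-\alpha)s}\nu(ds)$ has a zero of order at least $n_l+2$ at $\alpha_\tau^l$. Hence, for $0\le\alpha\le\bar\alpha$ and $0<x<1$,
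\[
\Big|\int e^{2s}(e^sx)^{-\alpha}\log^{n_l}\Big(\frac1{e^sx}\Big)\nu(ds)\Big|=\big|\partial_\alpha^{n_l}\big(x^{-\alpha}\hat\nu(\alpha)\big)\big|\le C|\alpha-\alpha_\tau^l|^2x^{-r}.
\]
Put $\bar F_t=\bar F_t^++\bar F_t^-$ and $R_t=\sum_l|\alpha_t^l-\alpha_\tau^l|^2$. By regularity, $R_t$ has the required moment bound. For $x<e^{-s_1}$, the expansion in (i) applies at every point $e^sx$, and so
\[
\Big|\int e^{2s}\bar F_t(e^sx)\,\nu(ds)\Big|\le C(x^{-r_0}+R_tx^{-r}).
\]
For $e^{-s_1}\le x<1$ the left side is bounded, so the same inequality holds. A change of variables gives
\[
\Re\psi_t(e^{-s}u)=\int_0^1\Re\kappa_u(x)\,\bar F_t(e^sx)\,dx .
\]
Thus \eqref{eq:dil} follows from \eqref{eq:kappa}.

\paragraph{Type (ii).} Since $1<\alpha<2$, the scaling relation gives $\int(x^2\wedge|x|)\,\Pi(dx)<\infty$. So $\psi^\Pi(u)=\int(1-e^{\ii ux}+\ii ux)\,\Pi(dx)$ is continuously differentiable, and $\psi^\Pi(e^{s_0}u)=e^{\alpha s_0}\psi^\Pi(u)$. It follows that $|\psi^\Pi(u)|\le C|u|^\alpha$ and $|(\psi^\Pi)'(u)|\le C|u|^{\alpha-1}$.

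The set $\{x:|\chi_tx|>1\}$ contributes $O(u)$ to $\psi^\Pi(\chi_tu)$. Hence
\[
\psi_t(u)=a_t\,\psi^\Pi(\chi_tu)+O(u).
\]
Part (a) follows from the regularity of $a$ and $\chi$. Part (b) holds with $\nu=\nu_{\alpha,s_0}$ and $R_t=0$, because this measure cancels the first term exactly. \qed

\subsection{Proof of Corollary \ref{cor}}

For $y\in\mathbb R^d$, the kernel $K_y=K+\sum_ly_lG_l$ satisfies Assumption \ref{as:K}. Its function $L$ is $L_y=L_0+\sum_ly_l(f_l'-f_l)$, where $L_0(t)=\frac12e^{-t}$ for $t>0$ and $L_0(t)=-\frac12e^{t}$ for $t\le0$. The supports of the $f_l$ lie in $[0,\infty)$ and do not overlap. Also,
\[
\int G_l\,e^{-x}\,dx=-\int(f_l'e^{-x})'\,dx=0,\qquad\int(f_l'-f_l)\,e^{-x}\,dx=\int(f_le^{-x})'\,dx=0 .
\]
By \eqref{eq:f}, $\int G_l^2=\int(f_l'-f_l)^2=1/4$. Since $\int K^2=\int L_0^2=1/4$, we obtain
\begin{equation}\label{eq:orth}
\int K_y^2=\int L_y^2=\frac{1+|y|^2}4 .
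\end{equation}

Let $r_n$ be the normalizing factor in part (i) of the relevant theorem. Let $\mathcal V$ be the conditional variance of the limit for the kernel $K$. It is positive because $c_\tau>0$. The statistic $\hat c^*_\tau$ is linear in the kernel. By Proposition \ref{prop:eq}, the vector
\[
r_n\big(\tilde c_\tau[K]-c_\tau,\ \tilde c_\tau[K+G_1]-\tilde c_\tau[K],\ \dots,\ \tilde c_\tau[K+G_d]-\tilde c_\tau[K]\big)
\]
therefore differs by $o_P(1)$ from $\mathbf T_n=r_n\big(\hat c^*_\tau[K]-c_\tau,\ \hat c^*_\tau[G_1],\dots,\hat c^*_\tau[G_d]\big)$.

By Theorem \ref{thm:FW} and \eqref{eq:orth}, the scalar product $(1,y)\cdot\mathbf T_n=r_n(\hat c^*_\tau[K_y]-c_\tau)$ converges in law to a centered mixed normal variable with conditional variance $(1+|y|^2)\mathcal V$. Thus $\mathbf T_n$ is tight, and the limit of its characteristic function is identified on a dense subset of $\mathbb R^{d+1}$. It follows that $\mathbf T_n$ converges in law to $\sqrt{\mathcal V}$ times a standard Gaussian vector independent of $\mathcal V$. The factor $\sqrt{\mathcal V}$ cancels in the ratio, and the continuous mapping theorem gives the result. \qed

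\end{document}
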